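# Nonparametric identification and estimation of exchangeable networks from five nodes under a completeness condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exchangeable networks whose nodes have latent types of unrestricted nature, possibly including an effect shared by the whole network. Suppose that the outcome on one edge is complete for the type of its first node; in a block model this is a rank condition. We show that the distribution of a five-node network then determines the model among all infinitely exchangeable laws, with no condition on the competing law. Five is sharp: no model with independent types, bounded likelihood ratios and non-trivial heterogeneity is determined by four nodes. For Baire-generic positive continuous kernels on an infinite compact type space, exactly five nodes are needed if weights take infinitely many values, and no finite number suffices otherwise. From $m$ independent five-node networks we construct confidence sets that are valid for every exchangeable law and shrink to the truth under completeness. Among models with independent types and real undirected weights, their radius in cut distance is of order $m^{-1/8}$ at non-degenerate block models satisfying the rank condition, and $(\log m)^{-1/2}$ at the Gaussian two-way model. Both rates are optimal.

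**Keywords:** completeness, exchangeability, heterogeneity, network, stochastic block model, uniform inference

## 1 Introduction

In a small network each agent takes part in only a few interactions, so latent types cannot be estimated agent by agent. One may still hope to learn, from many such networks, how types are distributed and how they shape sorting and output. This paper asks how large the networks must be if nothing is to be maintained about the heterogeneity.

Jochmans (2024) shows that a weighted stochastic block model is identified from four nodes when the edge-weight distributions of the different types are linearly independent. This improves on Allman, Matias and Rhodes (2011). Diegert and Jochmans (2024) give conditions for identification with continuous heterogeneity. As is usual for latent-variable models (Hu and Schennach 2008), results of this kind establish uniqueness among the structures that satisfy the maintained conditions. They do not say whether another structure, with more types or with dimensions of heterogeneity that the conditions exclude, fits the same data. Nor do they say whether inference is possible without first restricting the heterogeneity.

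We answer both questions. Our only maintained assumption is that the observed network is part of an infinite exchangeable one. Edges may be weighted or directed, nodes may carry covariates, types may have any dimension, and each network may have its own latent effect. The findings are as follows.

First, if one edge is complete for the type in the true model, then five nodes determine that model among all exchangeable laws. Any competitor with the same five-node distribution is a relabelling of the truth, with possibly redundant types. The existence of a complete model is therefore a property of the observable distribution. Weaker forms of completeness give the same conclusion from more nodes.

Second, four nodes are not enough. Every model with independent types, bounded likelihood ratios and non-trivial heterogeneity shares its four-node distribution with a different model. If the former is a block model, so is the latter.

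Third, in the sense of Baire category, five is the exact requirement for typical positive continuous kernels when weights take infinitely many values. Five nodes also typically suffice for binary links with one continuous node covariate. With finitely many edge outcomes and infinitely many types, typically no finite number suffices.

Fourth, the same boundary governs inference. Five-node networks yield confidence sets that have finite-sample coverage under every exchangeable law and that shrink under completeness, without regularization. With four-node networks, at the models of the second finding, no confidence set can shrink. This is so even if coverage is required only over block models that satisfy the rank condition, with the number of communities left free. We also obtain optimal rates in two leading cases.

Several ingredients have precedents. Vandermeulen and Scott (2019) show that a finite mixture with linearly independent components is determined, among all finite mixtures, by four repeated measurements. The first step of our proof is an infinite-dimensional counterpart of that result, in the spirit of the flat extensions of Curto and Fialkow (1996). The use of a four-cycle to exclude hidden structure goes back to Chung, Graham and Wilson (1989). Lovász and Sós (2008) prove that each binary block model is determined among all graphons by finitely many nodes. For $r\ge2$ communities, Grzesik, Král' and Pikhurko (2023) bound this number by $4r^2-r$, and by $2r+1$ when degrees are distinct. Under our condition the number does not depend on how many types there are, and there may be a continuum of them.

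Section 2 describes the model. Section 3 treats identification and Section 4 treats estimation. Section 5 applies the results to two models with continuous heterogeneity. Proofs not given in the text are in the Appendix.

## 2 Exchangeable network model

For distinct $i,j\in\mathbb N$, let $X_{ij}\in\mathbb R^\ell$ collect everything observed about the pair. We assume that $X_{ji}=X_{ij}^*$, where $*$ is a fixed permutation of coordinates that is its own inverse. For real undirected weights, $\ell=1$ and $*$ is the identity. For a directed link $D_{ij}$ and node covariates $C_i$, one takes $X_{ij}=(C_i,C_j,D_{ij},D_{ji})$.

The law $\mathbb P$ of the array is *exchangeable* if it is invariant under relabelling of the nodes. Write $F_n$ for the distribution function of $(X_{ij})_{i<j\le n}$. We say that $\mathbb P$ is *determined by $n$ nodes* if no other exchangeable law has the same $F_n$.

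A *model* has two components.

1. Types $T_1,T_2,\ldots$ take values in a standard Borel space. They share a network effect $\xi=\xi(T_1)=\xi(T_2)=\cdots$, and given $\xi$ they are independent with common distribution $\mu_\xi$.
2. Given the types, the $X_{ij}$ with $i<j$ are independent with distributions $P(\cdot\mid T_i,T_j)$. Here $P(\cdot\mid t',t)$ is the image of $P(\cdot\mid t,t')$ under $*$.

By the theorem of Aldous (1981) and Hoover (1979), every exchangeable law is generated by a model. One can take $T_i=(\xi,Z_i)$ with $\xi,Z_1,Z_2,\ldots$ independent and uniform on $[0,1]$; see Kallenberg (2005, Theorem 7.22).

A model is *dissociated* if $\xi$ is constant. Its types are then independent draws $Z_i$ from one distribution $\mu$. A *block model* is a dissociated model with finitely many types $1,\ldots,r$. We write $p_a>0$ for their shares and $P_{ab}$ for the distribution functions of the edge outcomes.

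## 3 Identification

Let $Y_q$ be the subnetwork on nodes $1,\ldots,q+1$. For a bounded measurable function $\psi$ of $Y_q$, put
$$U\psi(T_1):=\mathbb E(\psi(Y_q)\mid T_1).$$

**Assumption 1.** *For some $q\ge1$ the model is complete of order $q$: if $h(T_1)$ is square integrable and $\mathbb E(h(T_1)\mid Y_q)=0$, then $h(T_1)=0$ almost surely.*

Equivalently, the functions $U\psi$ are dense in $L^2(T_1)$. For a block model and $q=1$ this is the rank condition of Jochmans (2024). For larger $q$ it is implied by his condition, which uses only the edges along a path.

Let $s\ge1$ be the smallest integer such that the functions $U\chi$, with $\chi$ a bounded function of $Y_s$, generate the $\sigma$-field of $T_1$ up to null sets. Thus $s$ further nodes suffice to give different types different distributions. Assumption 1 implies $s\le q$.

**Proposition 1.** *Let a model satisfy Assumption 1. Consider a second model, marked by primes, and suppose that either*

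*(i) the two models have the same distribution on $2q+2s+1$ nodes; or*

*(ii) they have the same distribution on $2q+s+1$ nodes, and the second model is also complete of order $q$.*

*Then there is a measurable map $\sigma$ such that $(\sigma(T_i'))_{i\ge1}$ has the same law as $(T_i)_{i\ge1}$ and*
$$P'(\cdot\mid T_1',T_2')=P(\cdot\mid\sigma(T_1'),\sigma(T_2'))\quad\text{almost surely.}$$
*In particular $\mathbb P'=\mathbb P$. A model that is complete of order one is determined by five nodes.*

Part (ii) is a statement of the familiar kind and is included for comparison. Part (i) is the main result.

*Proof.* We use one observation repeatedly. Subnetworks that share only node 1 are independent given $T_1$. Hence $\mathbb E(\prod_kU\psi_k(T_1))$ is the expectation of a product of functions of such subnetworks. If $\psi_k$ involves $q_k$ nodes besides the first, this expectation is fixed by the distribution on $1+\sum_kq_k$ nodes. The same holds in the second model.

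*Step 1: the types.* By the observation, $\|U'\psi\|=\|U\psi\|$ for all bounded functions $\psi$ of $Y_q$, where the norms are those of $L^2$. By Assumption 1, the map $U\psi\mapsto U'\psi$ extends to a linear isometry
$$J:L^2(T_1)\to L^2(T_1'),\qquad J1=1.$$
Let $\chi$ be a bounded function of $Y_s$, and put $g=U\chi$ and $g'=U'\chi$. Both are bounded. We claim that
$$J(gh)=g'\,Jh\quad\text{for all }h\in L^2(T_1).\tag{1}$$

In case (i), expanding the squares gives
$$\|g'\,U'\psi_1-U'\psi_2\|^2=\|g\,U\psi_1-U\psi_2\|^2,$$
because no term involves more than $2q+2s+1$ nodes. By continuity, $\|g'Jh_1-Jh_2\|=\|gh_1-h_2\|$ for all $h_1,h_2$. The choice $h_2=gh_1$ gives (1). In case (ii) we obtain $\langle g'Jh_1,Jh_2\rangle=\langle gh_1,h_2\rangle$ in the same way. As $J$ is now onto, (1) follows again.

Since $L^2(T_1)$ is separable, we can choose countably many $\chi_k$ with values in $[0,1]$ such that $\boldsymbol g=(U\chi_k)_k$ generates the $\sigma$-field of $T_1$ up to null sets. Then $T_1=\tau(\boldsymbol g(T_1))$ almost surely for some measurable $\tau$. Put $\boldsymbol g'=(U'\chi_k)_k$.

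By (1), $J(H(\boldsymbol g))=H(\boldsymbol g')$ for every polynomial $H$. Taking inner products with $J1=1$ shows that $\boldsymbol g$ and $\boldsymbol g'$ have the same moments, and so the same law on $[0,1]^{\mathbb N}$. Polynomials are dense in $L^2$ of this law, so the identity extends to all square-integrable $H$. With $\sigma:=\tau\circ\boldsymbol g'$ we conclude that $Jh=h\circ\sigma$. Write $S_i=\sigma(T_i')$.

*Step 2: one edge.* For bounded $\varphi$, the expectation of $U\psi_1(T_1)\,\varphi(X_{12})\,U\psi_2(T_2)$ is fixed by the distribution on $2q+2$ nodes: attach disjoint sets of $q$ nodes to nodes 1 and 2. By density and Step 1,
$$(S_1,S_2,X_{12}')\ \text{ has the same law as }\ (T_1,T_2,X_{12}).\tag{2}$$

*Step 3: the network effect.* For bounded $h$, let $Mh(t)=\int h\,d\mu_{\xi(t)}$ and $N=\mathbb E'(h(S_2)\mid\xi')$. By conditional independence,
$$\mathbb E'(N-Mh(S_1))^2=\mathbb E'(h(S_1)h(S_2))-2\,\mathbb E'(Mh(S_1)h(S_2))+\mathbb E'(Mh(S_1)^2).$$
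By (2), each of the three expectations on the right equals $\mathbb E(Mh(T_1)^2)$. So $N=Mh(S_1)$ almost surely. Letting $h$ range over a countable determining class, the conditional distribution of $S_2$ given $\xi'$ is $\mu_{\xi(S_1)}$. This random measure has the law of $\mu_\xi$, and the $S_i$ are independent given $\xi'$. Hence $(S_i)_i$ has the law of $(T_i)_i$.

*Step 4: no further heterogeneity.* Fix a bounded real $\varphi$ and put
$$W'_{ij}=\int\varphi\,dP'(\cdot\mid T_i',T_j'),\qquad \bar W_{ij}=\int\varphi\,dP(\cdot\mid S_i,S_j),\qquad R=W'-\bar W.$$
By (2), $\mathbb E'(R_{12}\mid S_1,S_2)=0$. Let $A=\mathbb E'(W'_{12}W'_{32}\mid T_1',T_3')$, and define $\bar A$ from $\bar W$ in the same way.

The mean of $\varphi(X_{12})\varphi(X_{32})\varphi(X_{34})\varphi(X_{14})$ is $\mathbb E'A^2$ in the second model. By Step 3 it is $\mathbb E'\bar A^2$ in the first. These two numbers are therefore equal. Moreover,
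$$\mathbb E'(A\bar A)=\mathbb E'\bar A^2+2\,\mathbb E'(R_{12}\bar W_{32}\bar W_{34}\bar W_{14})+\mathbb E'(R_{12}R_{32}\bar W_{34}\bar W_{14}).$$
By Step 3, the conditional mean of $\bar W_{32}\bar W_{34}\bar W_{14}$ given $(T_1',T_2')$ is a function of $(S_1,S_2)$. So the middle term is zero. The last term is the mean square of $\mathbb E'(R_{12}\bar W_{14}\mid T_2',T_4')$, and so is non-negative. It follows that $\mathbb E'(A-\bar A)^2\le0$, that is, $A=\bar A$.

For almost every $\xi'$, the integral operators on $L^2(\mu'_{\xi'})$ with kernels $W'$ and $\bar W$ thus satisfy $W'W'^\top=\bar W\bar W^\top$. Taking traces and averaging over $\xi'$ gives $\mathbb E'W_{12}'^2=\mathbb E'\bar W_{12}^2$. As $R_{12}$ is orthogonal to $\bar W_{12}$, we get $R_{12}=0$. Letting $\varphi$ range over a countable determining class completes the proof. □

When $q=1$ the proof uses only a star with four edges, a path with three edges, and a four-cycle. The fifth node enters through the star alone. The next result shows that it is needed.

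**Proposition 2.** *Consider a dissociated model in which the $X_{ij}$, $i<j$, are not independent. Suppose that $\lambda\le P(\cdot\mid z,z')\le B\lambda$ for some measure $\lambda$, some constant $B$, and all $z,z'$. Then there is a dissociated model with the same four-node distribution and a different law. If the first model is a block model with $r$ communities, the second is a block model with at most $4r^2$ communities.*

*Proof.* Fix a small $\eta>0$. Let $a_1\in\{1-\eta,1+\eta\}$ have mean $1-3\eta^2/(3+\eta^2)$. Independently, let $a_2=\pm\eta\sqrt{(3-\eta^2)/(3+\eta^2)}$ with equal probabilities. A calculation gives
$$\mathbb E(a_1^2+a_2^2)=\mathbb E(a_1^3+a_2^3)=1.\tag{3}$$
Draw $Z$ and $\tilde Z$ from $\mu$, independently of each other and of $(a_1,a_2)$. The new type is $(Z,\tilde Z,a_1,a_2)$, and we attach to it the signed measure
$$\nu=\mu+a_1(\delta_Z-\mu)+a_2(\delta_{\tilde Z}-\mu).$$
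Define
$$P'(\cdot\mid\nu,\nu')=\iint P(\cdot\mid z,z')\,\nu(dz)\,\nu'(dz').$$
The measure $\nu$ has mass one and is within $4\eta$ of $\delta_Z$ in total-variation norm. So $P'\ge(1-B(8\eta+16\eta^2))\lambda$, and $P'$ is a probability kernel for small $\eta$.

By (3), independence and centring, $\mathbb E\,\nu^{\otimes k}=\mathbb E\,\delta_Z^{\otimes k}$ for $k\le3$. In a four-node network each node lies on three edges, and $P'$ is linear in each argument. The four-node distributions therefore agree.

To see that the laws differ, let $W(z,z')=\int\varphi\,dP(\cdot\mid z,z')$ for bounded real $\varphi$, and let $A$ be the kernel of $WW^\top$. We can choose $\varphi$ so that $A$ is not constant. Otherwise the range of every such $W$ would consist of constants. Then $P(\cdot\mid z,z')$ would not depend on $z$, nor by symmetry on $z'$, and the edges would be independent.

Take two four-cycles, oriented as in Step 4 above, that share only node 1. Consider the mean of the product of $\varphi$ over their edges. All other nodes have degree two, so in the new model this mean is
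$$\mathbb E\,\Big\|\int A(z,\cdot)\,\nu(dz)\Big\|_{L^2(\mu)}^4.$$
In the original model $\nu$ is replaced by $\delta_Z$. Let $v$ and $\tilde v$ be the centred versions of $A(Z,\cdot)$ and $A(\tilde Z,\cdot)$. Terms of order at most three cancel, so the difference between the two means is
$$\mathbb E\|a_1v+a_2\tilde v\|^4-\mathbb E\|v\|^4\ \ge\ \big(\mathbb E(a_1^4+a_2^4)-1\big)\,\mathbb E\|v\|^4 .$$
By (3), the factor in brackets equals $\sum_j\mathbb E(a_j^2(1-a_j)^2)>0$. Also $\mathbb E\|v\|^4>0$, because $A$ is symmetric and not constant. □

If the original model is complete of order one, Proposition 1(ii) shows that the new law has no such model. So completeness cannot in general be read off the four-node distribution, although it can be read off the five-node distribution.

We next ask how restrictive Assumption 1 is. Let $\mathcal Z$ be an infinite compact metric space, and let $Z_i$ be independent draws from a distribution $\mu$ with full support. Let $\mathcal X\subset\mathbb R$ be compact with at least two points, and let $\lambda$ be a probability measure with support $\mathcal X$. Write $\mathcal K$ for the set of continuous, strictly positive $\lambda$-densities $f(x\mid z,z')$ that are symmetric in $(z,z')$. A property is *generic* if it holds on a countable intersection of dense open sets, for the supremum norm.

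**Proposition 3.**

*(i) If $\mathcal X$ is infinite, a generic $f\in\mathcal K$ is complete of order one. Its law is determined by five nodes and not by four.*

*(ii) If $\mathcal X$ is finite, the law of a generic $f\in\mathcal K$ is not determined by any finite number of nodes.*

*(iii) Let $T_i=(C_i,Z_i)$, where the covariates $C_i$ are observed, independent, uniform on $[0,1]$, and independent of the $Z_i$. Let undirected binary links form with probability $\pi(T_i,T_j)$. For a generic continuous symmetric $\pi$ with values in $(0,1)$, the model is complete of order one, and so is determined by five nodes.*

Genericity of completeness is a known theme in other settings (Andrews 2017). Part (ii) parallels the result of Lovász and Szegedy (2011) that finitely forcible graphons form a meagre set.

## 4 Estimation

We observe $m$ independent networks of a fixed size $n$. Let $\hat F_n$ be their empirical distribution function, and let $F_n^{\mathbb Q}$ be the $n$-node distribution function of a law $\mathbb Q$. Kiefer and Wolfowitz (1958) show that
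$$\Pr(\sqrt m\,\|\hat F_n-F_n\|_\infty>x)\le c_0e^{-c_1x^2}$$
for all $m$, $x>0$ and $F_n$, with positive constants that depend only on the dimension. For $\alpha\in(0,1)$, choose $\kappa_\alpha$ so that this bound is at most $\alpha$ at $x=\kappa_\alpha$, and set
$$\mathcal C_m:=\{\mathbb Q\text{ exchangeable}:\ \|F_n^{\mathbb Q}-\hat F_n\|_\infty\le\kappa_\alpha/\sqrt m\}.$$
Let $\hat{\mathbb P}_m$ be any exchangeable law that minimizes $\|F_n^{\mathbb Q}-\hat F_n\|_\infty$ up to an error of $m^{-1/2}$. Neither construction restricts the number or dimension of the types. We do not address their computation.

Let $\rho$ be a metric for weak convergence of laws of the infinite array. Convergence in $\rho$ means convergence of the distribution of networks of every size.

**Proposition 4.**

*(i) For every exchangeable $\mathbb P$ and every $m$, the set $\mathcal C_m$ contains $\mathbb P$ with probability at least $1-\alpha$.*

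*(ii) If Assumption 1 holds and $n\ge2q+2s+1$, then $\rho(\hat{\mathbb P}_m,\mathbb P)\to0$ and $\sup_{\mathbb Q\in\mathcal C_m}\rho(\mathbb Q,\mathbb P)\to0$ almost surely.*

*(iii) Let weights be real and undirected, let $n=4$, and let $\mathbb P$ be as in Proposition 2. There is a $c>0$ such that the following holds for every $m$. Any confidence set with coverage at least $1-\alpha$ at all block models that are complete of order one has, under $\mathbb P$, a $\rho$-diameter of at least $c$ with probability at least $1-2\alpha$.*

Thus, at the models in (iii), identification from four nodes is discontinuous even within the class where it holds. The fifth node restores continuity. Canay, Santos and Shaikh (2013) show that completeness cannot be tested in instrumental-variable models, and the proof of (iii) uses an approximation argument of their type. Parts (i) and (ii) need no such test, since $\mathcal C_m$ is valid whether or not completeness holds.

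For rates we restrict attention to dissociated models with real undirected weights. Let $W_c(z,z')=P((-\infty,c]\mid z,z')$. The *cut distance* between two such models is
$$\delta:=\inf_\gamma\ \sup_{c\in\mathbb R}\ \sup_{A,B}\ \Big|\int_{A\times B}(W_c-W_c')\,d\gamma\,d\gamma\Big|,$$
where $\gamma$ ranges over couplings of the two type distributions, and $A,B$ over sets of coupled types. It measures the largest discrepancy in the outcomes between any two groups of agents. The *Gaussian two-way model* is
$$X_{ij}=Z_i+Z_j+\varepsilon_{ij},$$
with all terms independent and standard normal.

**Proposition 5.** *Let a dissociated model satisfy $\|F_5'-F_5\|_\infty\le\beta$, where $0<\beta\le1/2$. The constants $C$ below depend only on the true model.*

*(i) If the truth is a block model that is complete of order one, then $\delta\le C\beta^{1/4}$. Moreover, there is a map $\sigma$ into $\{1,\ldots,r\}$ such that, for all $a,b,c$,*
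$$|\mathbb P'(\sigma(Z_1')=a)-p_a|\le C\beta,$$
$$|\mathbb P'(\sigma(Z_1')=a,\ \sigma(Z_2')=b,\ X_{12}'\le c)-p_ap_bP_{ab}(c)|\le C\beta.$$

*(ii) If the truth is the Gaussian two-way model, then $\delta\le C(\log(1/\beta))^{-1/2}$.*

Define the *radius* of a confidence set as the supremum of the cut distance from the truth over dissociated models whose law lies in the set. For $n\ge5$, all members of $\mathcal C_m$ satisfy the hypothesis of Proposition 5 with a common $\beta=O_p(m^{-1/2})$. This gives the following.

**Corollary 1.** *For $n\ge5$, the radius of $\mathcal C_m$ is $O_p(m^{-1/8})$ in case (i) and $O_p((\log m)^{-1/2})$ in case (ii).*

In case (i), every dissociated model in $\mathcal C_m$ splits into $r$ groups whose shares and weight distributions are within $O_p(m^{-1/2})$ of the truth. The block parameters thus keep the parametric rate when neither discreteness nor the value of $r$ is imposed. The slower rate concerns heterogeneity within groups. Neither rate in the corollary can be improved, even with larger networks.

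**Proposition 6.** *Fix any $n$, and consider confidence sets with coverage at least $1-\alpha$ at all dissociated models. There is a $c>0$ such that, for large $m$ and with probability at least $(1-\alpha)/2$, the radius is at least*

*(i) $c\,m^{-1/8}$ at a given block model in which some $P_{ab}$ is not a point mass;*

*(ii) $c\,(\log m)^{-1/2}$ at the Gaussian two-way model.*

The rate in (ii) is that of Gaussian deconvolution in Wasserstein distance with known noise (Dedecker and Michel 2013). The alternative used in its proof is itself additive with Gaussian noise. In this model, therefore, giving up additivity, the noise distribution and the dimension of the types does not affect the rate.

## 5 Illustrations

Throughout this section the shocks $\varepsilon_{ij}$ are independent and identically distributed, independent of everything else, and their characteristic function is non-zero on a dense set.

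Our first illustration is team production with sorting, in the spirit of Bonhomme (2021). Abilities $Z_i$ are independent and uniform on $[0,1]$. A pair works together with probability $\pi(Z_i,Z_j)$ and then produces $X_{ij}=g(Z_i,Z_j)+\varepsilon_{ij}$. Otherwise $X_{ij}=0$. Both $\pi$ and $g$ are symmetric.

**Proposition 7.** *Suppose that, on $[0,1]^2$, $\pi$ is strictly positive and continuously differentiable, and $g$ is twice continuously differentiable with strictly positive first derivatives. Then the model is complete of order one, and so is determined by five nodes.*

*Proof.* Let $\mathbb E(h(Z_1)\mid X_{12})=0$. Output has no atom at zero, so $\mathbb E(h(Z_1)\pi\,e^{itg})\,\mathbb E(e^{it\varepsilon})=0$ for all $t$. By continuity the first factor vanishes identically. By uniqueness of Fourier transforms, $\mathbb E(h(Z_1)\,\pi\,1\{g\le g(x,0)\})=0$ for all $x\in[0,1]$.

For $z\le x$, let $y(x,z)\in[0,x]$ solve $g(z,y)=g(x,0)$. A solution exists by monotonicity and symmetry. The last identity becomes
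$$\int_0^xh(z)k(x,z)\,dz=0,\qquad k(x,z)=\int_0^{y(x,z)}\pi(z,y)\,dy.$$
On the diagonal $z=x$, the function $k$ vanishes and $\partial_xk$ is bounded away from zero. Also $\partial_x^2k$ is continuous. Differentiating twice gives $|h(x)|\le C\int_0^x|h|$ almost everywhere. Gronwall's inequality yields $h=0$. □

Our second illustration has interactive effects,
$$X_{ij}=Z_i^\top Z_j+\varepsilon_{ij},$$
where the $Z_i\in\mathbb R^d$ are independent draws from a distribution that is invariant under orthogonal transformations and has no atom at zero. Assumption 1 fails for every $q$ in this formulation. Indeed, if the $Z_i$ are uniform on a sphere, every $U\psi$ is constant. Proposition 1 still applies, because it allows for network effects.

**Proposition 8.** *The interactive model is determined by $9d+1$ nodes.*

*Proof.* Set aside a group $G$ of $d$ nodes. Treat the weights $X_{Gi}$ between $G$ and any other node $i$ as covariates of $i$. The remaining nodes then form an exchangeable network. Its distribution on $k$ nodes is fixed by $F_{k+d}$, and its law determines $\mathbb P$. The same construction applies to any competing law. By Proposition 1 it suffices to give this network a model that is complete of order $2d$.

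For a set $R$ of $d$ nodes, let $Z_R$ be the matrix with columns $Z_i$, $i\in R$. It is almost surely invertible. Put
$$\xi=Z_G^\top Z_G,\qquad T_i=(\xi,\ Z_G^\top Z_i,\ X_{Gi}).$$
By invariance the $T_i$ are independent and identically distributed given $\xi$. Also $Z_i^\top Z_j=(Z_G^\top Z_i)^\top\xi^{-1}Z_G^\top Z_j$. So this is a model.

Split the $2d$ further nodes of $Y_{2d}$ into sets $R$ and $S$ of size $d$. Let $\Gamma$ collect the inner products between distinct nodes of $G\cup\{1\}\cup R\cup S$, at least one of which is in $R\cup S$. The identity
$$Z_i^\top Z_j=(Z_i^\top Z_S)(Z_R^\top Z_S)^{-1}(Z_R^\top Z_j),\qquad i,j\in G\cup\{1\},$$
shows that $T_1$ is a function of $(X_{G1},\Gamma)$.

Now $Y_{2d}$ reveals $X_{G1}$ and $\Gamma+\varepsilon$, with $\varepsilon$ independent of $(T_1,\Gamma)$. If $\mathbb E(h(T_1)\mid Y_{2d})=0$, cancelling the characteristic function of $\varepsilon$ as before gives $\mathbb E(h(T_1)\mid X_{G1},\Gamma)=0$. Hence $h(T_1)=0$. □

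## Appendix

**Proof of Proposition 3.** (i) For continuous $e$ on $\mathcal Z$ and $k\ge1$, let $O_{e,k}$ be the set of $f$ such that $\|U\psi-e\|<1/k$ for some bounded function $\psi$ of one edge. This set is open.

It is also dense. By the Stone–Weierstrass theorem, followed by symmetrizing and normalizing, any $f\in\mathcal K$ can be approximated by an $f_0\in\mathcal K$ that is a polynomial in $x$ with continuous coefficients. As $\mathcal X$ is infinite, there is a $\lambda$-orthonormal polynomial $\psi$ of higher degree. With $\bar e=\int e\,d\mu$ and small $\eta>0$,
$$f_0(x\mid z,z')+\eta\,\psi(x)\,(e(z)+e(z')-\bar e)\tag{A.1}$$
belongs to $\mathcal K$ and has $U\psi=\eta e$.

Intersecting the $O_{e,k}$ over $k$ and a countable dense set of functions $e$ gives completeness. Propositions 1 and 2 then apply. For the latter, $f$ is bounded above and below by compactness, and $X_{12}$ and $X_{13}$ are dependent because some $U\psi$ is not constant.

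(ii) The vector $\Phi_n(f)$ of $n$-node probabilities is a continuous polynomial in $f$ with finitely many coordinates. Let $d_n$ be the maximal rank of its derivative on $\mathcal K$. This rank is attained on a dense open set, because minors are polynomials and $\mathcal K$ is convex.

Fix $x_0\in\mathcal X$ and let $b(z)=\mathbb P(X_{12}=x_0\mid Z_1=z)$. The numbers $\int b^j\,d\mu$, $1\le j\le n-1$, are linear functions of $\Phi_n$. Perturbations of the form (A.1), with $\int\psi\,d\lambda=0$ and $\psi(x_0)\neq0$, move $b$ in any continuous direction $e$. We can therefore choose $f$ so that $b$ takes infinitely many values. The functionals $e\mapsto\int b^{j-1}e\,d\mu$ are then linearly independent, so $d_n\ge n-1$.

For generic $f$ all the ranks $d_n$ are attained. Given $n$, take $n'$ with $d_{n'}>d_n$. Restrict to a finite-dimensional affine space through $f$ on which both derivatives at $f$ keep their ranks. There $\Phi_n$ has constant rank near $f$, so its level set is a manifold tangent to the kernel of its derivative. The derivative of $\Phi_{n'}$ does not vanish on that kernel. Hence $\Phi_{n'}$ is not constant on the level set.

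(iii) Argue as in (i). Approximate $\pi$ by a symmetric $\pi_0$ that is polynomial in the two covariates, and take an orthonormal polynomial $\psi$ on $[0,1]$ of higher degree. For $t=(c,z)$ and continuous $e$, add $\eta(\psi(c')e(t)+\psi(c)e(t'))$ to $\pi_0$. With $D_{12}$ the link indicator, $\mathbb E(\psi(C_2)D_{12}\mid T_1=t)$ equals $\eta e(t)$ plus a multiple of $\psi(c)$. As $C_1$ is observed, $e$ lies in the range of $U$. □

**Proof of Proposition 4.** Part (i) holds by construction.

(ii) By the Glivenko–Cantelli theorem it suffices to show that $\|F_n^{\mathbb Q_k}-F_n\|_\infty\to0$ implies $\rho(\mathbb Q_k,\mathbb P)\to0$. The one-edge marginals of the $\mathbb Q_k$ converge. By exchangeability the $\mathbb Q_k$ are therefore tight. Every limit point is exchangeable and has $n$-node distribution $F_n$. By Proposition 1 it equals $\mathbb P$.

(iii) Let $\mathbb P'$ be the law constructed in Proposition 2. The kernels of both models have densities with respect to $\lambda$. Averaging them over finer and finer finite partitions of the types gives block models whose kernels converge in $L^1$, by martingale convergence.

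In each block model, mix every $P_{aa}$ with a point mass of vanishing weight at a point $x_a$, where the $x_a$ are distinct and are not atoms of $\lambda$. Only type $a$ can then produce the weight $x_a$, so the model is complete of order one. This gives block models $\mathbb P_k$ and $\mathbb P_k'$ whose finite-node distributions converge in total variation to those of $\mathbb P$ and $\mathbb P'$.

Fix $m$. Both sequences of sampling distributions converge to the sampling distribution under $\mathbb P$. So, under $\mathbb P$, the confidence set contains both $\mathbb P_k$ and $\mathbb P_k'$ with probability at least $1-2\alpha-o(1)$ as $k\to\infty$. Take $c=\rho(\mathbb P,\mathbb P')/2$. □

**Proof of Proposition 5.** Fix $c$ and write $W=W_c$ and $W'=W'_c$, viewed also as integral operators. All bounds are uniform in $c$. We may assume that $\beta$ is small.

*A common bound.* Consider functions $\psi_k(x)=\int1\{x\le y\}\,\nu_k(dy)$, where the complex measures $\nu_k$ have total variation at most $M\ge1$. Put $u_k=U'\psi_k$. The *basic moments* are the joint moments of the $u_k$ of order at most four, together with
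$$\int u_k\,W'u_l\,d\mu',\qquad\int(W'u_k)(W'u_l)\,d\mu',\qquad\operatorname{tr}W'^4.$$
Each is the mean of a product over the edges of a star, a path or a cycle with at most five nodes. So each differs from its value in the true model by at most $M^4\beta$.

Let $V'=\sum a_{kl}\,u_k\otimes u_l$ be a real symmetric kernel, and put $R=W'-V'$. From $R^2=W'^2-V'^2-RV'-V'R$ we get
$$\|R\|_{\rm op}^2\le\|W'^2-V'^2\|_{\rm HS}+2\|RV'\|_{\rm HS}.\tag{A.2}$$
On expanding traces, the squares of both Hilbert–Schmidt norms are polynomials of degree at most four in the basic moments. The operator norm of $R$ bounds its integral over any product set.

*Block model.* By linear independence there are finite combinations $\psi_a$ of indicators $1\{x\le y\}$ with $U\psi_a(z)=1\{z=a\}$. The vector $u=(u_1,\ldots,u_r)$ is bounded by a constant. Let $\sigma$ be the index of the standard basis vector nearest to $u$. Put $1_a=1\{\sigma=a\}$ and $d_a=u_a-1_a$.

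The polynomial
$$\sum_au_a^2(1-u_a)^2+\Big(1-\sum_au_a\Big)^2$$
vanishes only at the basis vectors, where its Hessian is positive definite. On bounded sets it therefore dominates a positive multiple of $\sum_ad_a^2$. Its mean is zero in the true model, so $\|d_a\|^2=O(\beta)$.

Next, $3u_a^2-2u_a^3=1_a+O(d_a^2)$. Taking the mean of this expression, and of its product with $u_b$, gives
$$\mathbb P'(\sigma=a)=p_a+O(\beta),\qquad\langle1_a,u_b\rangle=p_a1\{a=b\}+O(\beta).\tag{A.3}$$

Take $V'=\sum P_{ab}(c)\,u_a\otimes u_b$, whose counterpart in the true model is $W$ itself. The quantities $\langle u_a,Ru_b\rangle$ and $\|Ru_a\|^2$, and the squares of the two norms on the right of (A.2), are polynomials in the basic moments that vanish at the truth. So all are $O(\beta)$. Substituting $1_a=u_a-d_a$ and using the Cauchy–Schwarz inequality gives $\langle1_a,R1_b\rangle=O(\beta)$. By (A.3), $\langle1_a,V'1_b\rangle=p_ap_bP_{ab}(c)+O(\beta)$. This proves the two displayed claims.

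Finally, $\|R\|_{\rm op}=O(\beta^{1/4})$ by (A.2), and $V'$ is within $O(\beta^{1/2})$ of $\sum P_{ab}(c)1_a\otimes1_b$ in $L^2$. By (A.3) the types can be coupled so that $\sigma(Z')=Z$ with probability $1-O(\beta)$. Hence $\delta=O(\beta^{1/4})$.

*Gaussian model.* Call a quantity negligible if it is $O(\beta^\theta)$ for some fixed $\theta>0$. Put $L=\log(1/\beta)$, $K=\lfloor L^{3/2}/10\rfloor$ and $t_k=k/L$. For $|k|\le K$, let
$$\psi_k(x)=e^{t_k^2+it_kx}\,1\{-L<x\le L\},\qquad e_k(z)=e^{it_kz}.$$
Then $|\psi_k|\le\beta^{-0.01}$, and we can take $M=O(L^{3/2}\beta^{-0.01})$. Without the truncation, $U\psi_k$ would equal $e_k$. By the Gaussian tail bound, truncation changes it by $O(\beta)$ in $L^4$. So the basic moments are within $O(\beta^{0.9})$ of the values computed from $e_k$ and $W$.

Since $u_{-k}=\bar u_k$, it follows that $\||u_1|^2-1\|$, $\|u_0-1\|$ and $\|u_1u_k-u_{k+1}\|$ are $O(\beta^{0.45})$. Write $u_1=|u_1|e^{i\zeta/L}$, with $\zeta$ on the circle of length $2\pi L$. Then $\|u_{k+1}-e^{i\zeta/L}u_k\|=O(\beta^{0.44})$. By induction and conjugation,
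$$\max_{|k|\le K}\|u_k-e_k(\zeta)\|\ \text{ is negligible.}\tag{A.4}$$

The Fourier coefficients of $\zeta$ and of $Z$ modulo $2\pi L$ therefore differ negligibly up to order $K$. By Jackson's theorem, a 1-Lipschitz function on the circle that vanishes at zero is uniformly within $O(L/K)$ of a trigonometric polynomial of degree $K$. The coefficients of this polynomial are $O(L)$. Kantorovich duality then gives a coupling in which the mean circular distance between $\zeta$ and $Z$ is $O(L^{-1/2})$.

Let $b$ be the $2\pi L$-periodic function equal to $1\{x\le c\}$ on $(-\pi L,\pi L]$, and put $w(x)=\mathbb E\,b(x+\varepsilon)$. Then $w$ is periodic and 1-Lipschitz, and $w(Z_1+Z_2)-W$ is negligible in $L^2$. Its Fourier coefficients satisfy $|a_k|\le e^{-t_k^2/2}$, so truncating its series at $K$ causes a uniformly negligible error.

Take $V'=\sum_{|k|\le K}a_k\,u_k\otimes u_k$. The squared norms on the right of (A.2) are polynomials in the basic moments with $O(K^4)$ terms and bounded coefficients. They are negligible when computed from $e_k$ and $W$, and hence also in the second model. So $\|W'-V'\|_{\rm op}$ is negligible. By (A.4), so is the $L^2$ norm of $V'-w(\zeta_1+\zeta_2)$. Under the coupling,
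$$\mathbb E|w(\zeta_1+\zeta_2)-w(Z_1+Z_2)|=O(L^{-1/2}).$$
Adding these bounds gives $\delta=O(L^{-1/2})$. □

**Proof of Proposition 6.** It suffices to find a dissociated model at the stated cut distance whose sampling distribution is within $(1-\alpha)/2$ of the true one in total variation.

(i) Choose $a,b,c$ with $0<P_{ab}(c)<1$. Give each node a further independent label $y$, uniform on $\{-1,1\}^2$, and let $K(y,y')=y_1y_1'-y_2y_2'$. Let the new kernel have density
$$1+\eta\,K(y,y')\,(1\{x\le c\}-P_{zz'}(c))$$
with respect to $P_{zz'}$.

Given the communities, expand the likelihood ratio of one network in $\eta$ and average over the labels. An edge set with a node of degree one contributes zero. So does a triangle, because $\operatorname{tr}K^3=0$. The ratio is thus $1+O(\eta^4)$ uniformly, and the chi-squared divergence for one network is $O(\eta^8)$. We may take $\eta$ to be a small multiple of $m^{-1/8}$.

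Pick new types $(a,y)$ and $(b,y')$ with $K(y,y')=2$. Under any coupling, each is paired with some original type with probability at least $\min_zp_z/(4r)$. On the product of these two events, $W_c'-W_c$ is constant. As $W_c$ takes finitely many values, this constant is at least $2\eta P_{ab}(c)(1-P_{ab}(c))$ in absolute value for small $\eta$. So $\delta$ is at least a fixed multiple of $\eta$.

(ii) Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Keep the kernel and give the types the density $\phi(z)(1+\sin Tz)$.

Write one network as $X=BZ+\varepsilon$, where $B$ is the edge–node incidence matrix. Since $\|B\|_{\rm op}^2\le2n$, the network can be generated from $\tilde Z_i=Z_i+N(0,1/(2n))$ by adding independent $N(0,I-BB^\top/(2n))$ noise to $B\tilde Z$. The two laws of $\tilde Z_i$ differ in total variation by at most
$$\mathbb E\,|\mathbb E(\sin TZ_i\mid\tilde Z_i)|\le e^{-T^2/(4n+2)}.$$
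The sampling distributions therefore differ by at most $mn\,e^{-T^2/(4n+2)}$. This tends to zero when $T$ is a large multiple of $\sqrt{\log m}$.

The cut distance is at least half the Wasserstein distance between the laws of $\mathbb P(X_{12}\le0\mid Z_1)$ in the two models. This function is $\Phi(-z/\sqrt2)$ in the true model. Integrating by parts twice shows that it is $\Phi(-z/\sqrt2)+O(T^{-2})$ in the other. In the same way, the two type distribution functions differ by $-\phi(z)\cos(Tz)/T+O(T^{-2})$, uniformly in $z$. The Wasserstein distance is thus
$$\frac1{\sqrt2\,T}\int|\cos Tz|\,\phi(z)\,\phi(z/\sqrt2)\,dz+O(T^{-2}),$$
which is at least a fixed multiple of $1/T$ for large $T$. □
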